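\documentclass{article}
\usepackage{amssymb,amsthm,amsmath}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\veps}{\varepsilon}
\newcommand{\BL}{\mathrm{BL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\begin{document}

\title{Sharp concentration and Gaussian fluctuations for a removal-driven thinning process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the optimal exponents in the concentration inequalities of Klobusicky and Menon for a removal-driven thinning process. An even number $n$ of particles start at the quantiles of a probability density on $(0,\infty)$ and drift towards the origin. A particle that arrives there is deleted together with a uniformly chosen companion. Let $D_n$ be the largest difference, over all times and all intervals, between the empirical measure and its kinetic limit. We prove that $\prob(D_n>\veps)$ lies between two constant multiples of $e^{-nI(\veps)}$, where
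\[
I(\veps)=\tfrac14\big[(1+4\veps)\log(1+4\veps)+(1-4\veps)\log(1-4\veps)\big],
\]
uniformly in the density, in $0<\veps\le\veps_0<1/4$ and in $n\ge n_0(\veps_0)$. For the bounded Lipschitz metric, Klobusicky and Menon obtained a bound $K_\veps e^{-\kappa n\veps^2}$. We show that the largest $\kappa$ valid for all densities is $27/8$, and we characterize the densities for which $K_\veps$ can be chosen independent of $\veps$. We also prove a central limit theorem that is uniform in space and time.

The proofs represent the process by a uniform perfect matching, and use differential inequalities for the free energy of tilted matchings.
\end{abstract}

\section{Introduction}
\subsection{The particle system and its kinetic limit}
Klobusicky and Menon~\cite{KM} studied the following process. An even number $n$ of particles travel leftwards on $(0,\infty)$ with speed one. When the leftmost particle reaches $0$, one of the others is selected uniformly at random, and both are deleted. They showed that for large $n$ the number density is described by the kinetic equation
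\begin{equation}\label{eq:ke}
\partial_t f-\partial_x f=-\frac{f(0,t)}{\int_0^\infty f(y,t)\,dy}\,f,\qquad f(x,0)=f_0(x).
\end{equation}
For a probability density $f_0$, its solution is $f(x,t)=\rho(t)f_0(x+t)$, where $\rho(t)=\int_t^\infty f_0$.

The main theorem of~\cite{KM} (Theorem 3 there) concerns the event that the empirical measure strays from this solution by more than $\veps$, in the bounded Lipschitz metric, before time $T$. It bounds the probability of this event for large $n$ by
\begin{equation}\label{eq:KM}
K\Big(M_\veps N_\veps+\frac1\veps\Big)e^{-\kappa n\veps^2}.
\end{equation}
Here $\kappa>0$ is an unspecified universal constant, derived from a fixed-time estimate with constant $1/256$. The factor $M_\veps$ is a covering number for Lipschitz functions, and $N_\veps$ depends on $T$ and $f_0$.

In this paper we ask how unlikely such deviations really are. When they are measured on intervals, we find their probability up to a constant factor, from the Gaussian scale $\veps\sim n^{-1/2}$ up to any fixed $\veps_0<1/4$. When they are measured as in~\cite{KM}, we find the best universal value of $\kappa$.

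\subsection{Earlier work}
Equation \eqref{eq:ke} is a one-species version of kinetic models for grain boundary coarsening. The multi-species particle systems are developed by Klobusicky, Menon and Pego~\cite{KMP}. For a two-species system with compactly supported Lipschitz data, Klobusicky~\cite{K} proved a bound of the form $C\veps^{-2}e^{-cn\veps^5}$ in the Kolmogorov--Smirnov metric. The analysis in~\cite{KM} combines Maurey's inequality with an urn calculation modelled on Pittel~\cite{Pittel}. It gives asymptotic normality of the number of particles at a fixed time, and a uniform central limit theorem is proposed there as a further problem.

The benchmark for independent samples is the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality~\cite{DKW,Massart}, which has the optimal Gaussian exponent and a constant prefactor. For empirical processes with two or more parameters, the optimal exponent generally comes with a polynomial prefactor~\cite{AB}. Our supremum runs over three parameters, and we show that a constant suffices nevertheless. The summability condition in Theorem~\ref{thm:BL} below is the one found by Gin\'e and Zinn~\cite{GZ} for the central limit theorem over bounded Lipschitz functions of independent samples.

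We work throughout with uniform perfect matchings. Their sequential construction, and the switching argument in Lemma~\ref{lem:subg}, are standard tools for the configuration model~\cite{Wormald}. The law \eqref{eq:cross} of the number of pairs crossing a fixed cut is the null distribution of Rosenbaum's cross-match statistic~\cite{Rosenbaum}. Goldstein and Rinott~\cite{GR} give a normal approximation for a single sum over a matching. Our central limit theorem adapts the rank argument known for random permutations~\cite{Ruschendorf}; see also~\cite{FST}.

\subsection{Statement of results}
\subsubsection{The empirical measure and the loss}
Let $f_0$ be any probability density on $(0,\infty)$. We write $F_0$ both for the measure and for its distribution function, so that $\rho=1-F_0$. As in~\cite{KM}, $n$ is always even and the particles start at
\[
a_i=F_0^{-1}\Big(\frac{2i-1}{2n}\Big),\qquad 1\le i\le n,
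\]
where $F_0^{-1}(u)=\inf\{x:F_0(x)\ge u\}$. The empirical measure $F^n(t)$ gives mass $1/n$ to each particle present at time $t$. Its limit is the measure
\[
F(t)(J)=\rho(t)F_0(t+J),\qquad J\subset(0,\infty).
\]
Let $nL^n(t)$ be the number of arrivals at the origin during $[0,t]$, and let $L(t)=(1-\rho(t)^2)/2$. The total masses of $F^n(t)$ and $F(t)$ are $1-2L^n(t)$ and $1-2L(t)$.

\subsubsection{Concentration on intervals}
Define
\[
D_n=\sup_{t\ge0}\ \sup_J\,\big|F^n(t)(J)-F(t)(J)\big|,
\]
where $J$ ranges over all intervals in $(0,\infty)$. The supremum in time of the Kolmogorov--Smirnov distance lies between $2\|L^n-L\|_\infty$ and $D_n$, so the next theorem applies to it as well. For $0\le\veps\le1/4$ set
\[
I(\veps)=\tfrac14\big[(1+4\veps)\log(1+4\veps)+(1-4\veps)\log(1-4\veps)\big]=4\veps^2+\tfrac{32}{3}\veps^4+\cdots.
\]
All coefficients of this series are nonnegative.

\begin{theorem}\label{thm:main}
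For each $\veps_0\in(0,1/4)$ there are constants $K$ and $n_0$, depending only on $\veps_0$, such that for every $f_0$, every $n\ge n_0$ and every $\veps\in(0,\veps_0]$,
\begin{equation}\label{eq:main}
K^{-1}e^{-nI(\veps)}\le\prob\big(2\|L^n-L\|_\infty>\veps\big)\le\prob(D_n>\veps)\le Ke^{-nI(\veps)}.
\end{equation}
The upper bound holds for all $n$.
\end{theorem}

\begin{corollary}\label{cor:DKW}
There is a universal constant $K$ such that
\[
\prob(D_n>\veps)\le Ke^{-4n\veps^2}
\]
for all $f_0$, $n$ and $\veps>0$. For no $f_0$ can the constant $4$ be increased, even if $K$ is allowed to depend on $\veps$.
\end{corollary}

\begin{remark}
Theorem 2 in the arXiv version of~\cite{KM} states the bound $2\veps^{-1}e^{-8n\veps^2}$ for the first probability in \eqref{eq:main}. By our lower bound, the constant $8$ there must be lowered to $4$.
\end{remark}

\subsubsection{Concentration in the bounded Lipschitz metric}
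Let $\|\varphi\|_\BL=\|\varphi\|_\infty+\mathrm{Lip}(\varphi)$ and $d(\mu,\nu)=\sup_{\|\varphi\|_\BL\le1}\langle\mu-\nu,\varphi\rangle$. This is the metric used in \eqref{eq:KM}. Put
\[
\Delta_n=\sup_{t\ge0}d\big(F^n(t),F(t)\big),\qquad p_j=F_0((j,j+1]),\qquad \delta_n=\sum_{j\ge0}\min\Big(p_j,\sqrt{\frac{p_j}{n}}\Big).
\]
We have $\delta_n\ge n^{-1/2}$, and $\delta_n\to0$ by dominated convergence.

\begin{theorem}\label{thm:BL}
(a) There is a universal constant $C$, and for every $f_0$ there are constants $\kappa>27/8$ and $K$, such that for all $n$ and $\veps>0$,
\begin{equation}\label{eq:BL1}
\prob(\Delta_n>C\delta_n+\veps)\le Ke^{-\kappa n\veps^2}.
\end{equation}
Consequently, for every $f_0$ and $\veps>0$ there is a constant $K_\veps$ such that for all $n$,
\begin{equation}\label{eq:BL2}
\prob(\Delta_n>\veps)\le K_\veps\exp\Big(-\frac{27}{8}n\veps^2\Big).
\end{equation}

(b) If $\sum_j\sqrt{p_j}<\infty$, then $K_\veps$ may be chosen independent of $\veps$. If the series diverges, there are no constants $K,\kappa>0$ such that $\prob(\Delta_n>\veps)\le Ke^{-\kappa n\veps^2}$ for all $n$ and $\veps$.

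(c) For every $\kappa>27/8$ there are a bounded, compactly supported density $f_0$ and an $\veps>0$ such that
\[
\limsup_{n\to\infty}e^{\kappa n\veps^2}\,\prob\big(d(F^n(1),F(1))>\veps\big)=\infty.
\]
\end{theorem}

Thus $27/8$ is the best universal exponent in an estimate of the type \eqref{eq:KM}, and it is valid with $T=\infty$.

\subsubsection{Fluctuations}
Let $\Gamma(u,v)=\min(u,v)-uv$. Let $\B$ be the continuous centered Gaussian field on $[0,1]^2$ with
\begin{equation}\label{eq:cov}
\E\,\B(u,v)\B(u',v')=\Gamma(u,u')\Gamma(v,v')+\Gamma(u,v')\Gamma(v,u').
\end{equation}
Write $F^n(x,t)$ and $F(x,t)$ for the masses of $(0,x]$ under $F^n(t)$ and $F(t)$.

\begin{theorem}\label{thm:CLT}
For every $f_0$, the field $\sqrt n\,(F^n(x,t)-F(x,t))$ converges in law, with respect to the supremum norm over $x\in[0,\infty]$ and $t\ge0$, to
\[
\B\big(F_0(t),F_0(t)\big)-\B\big(F_0(t),F_0(t+x)\big).
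\]
In particular, $\sqrt n\,(L^n-L)$ converges to the centered Gaussian process with covariance $\frac12\Gamma(F_0(s),F_0(t))^2$.
\end{theorem}

\subsubsection{Outline of the paper}
Section~\ref{sec:match} expresses the empirical measure through a random matching. The lower bound of Theorem~\ref{thm:main} is proved in Section~\ref{sec:lower}. Section~\ref{sec:point} treats one time and one test function, and contains the two differential inequalities that produce the optimal exponents. The upper bound of Theorem~\ref{thm:main} follows in Section~\ref{sec:upper}. Theorems~\ref{thm:CLT} and~\ref{thm:BL} are proved in Sections~\ref{sec:CLT} and~\ref{sec:BL}. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless we say otherwise.

\section{The random matching}\label{sec:match}
\subsection{From the matching to $F^n(t)$}
Label the particles by $[n]=\{1,\dots,n\}$ from left to right, and let $m(i)$ be the particle deleted together with $i$. The dynamics repeatedly pairs the smallest unpaired label with a uniformly chosen other unpaired label. Each perfect matching of $[n]$ therefore has probability $1/((n-1)(n-3)\cdots1)$, so $m$ is uniform.

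Let $k(t)=\#\{i:a_i\le t\}$. The choice of the $a_i$ gives
\begin{equation}\label{eq:k}
\Big|\frac{k(t)}n-F_0(t)\Big|\le\frac1{2n},\qquad n-k(t)\le2n\rho(t).
\end{equation}
A pair is deleted when its left member reaches the origin. Hence particle $i$ is present at time $t$ exactly when both $i$ and $m(i)$ exceed $k(t)$.

For $f,g:[n]\to\R$ define
\[
Z(f,g)=\sum_if(i)g(m(i))-\frac1n\sum_if(i)\sum_ig(i).
\]
This form is bilinear and symmetric. Since $Z(f,g)/n$ is the covariance of $f$ and $g\circ m$ under the uniform measure on $[n]$, we have $|Z(f,g)|\le n\|f\|_\infty\|g\|_\infty$. For sets we write $Z(A,B)=Z(\one_A,\one_B)$, and then $|Z(A,B)|\le n/4$. If $A$ and $B$ are disjoint, then $Z(A,B)=e(A,B)-|A||B|/n$, where $e(A,B)$ counts the pairs joining $A$ to $B$, and
\begin{equation}\label{eq:mean}
\E Z(A,B)=\frac{|A||B|}{n(n-1)}\in[0,1].
\end{equation}

Given $t$ and a test function $\varphi$, put $A=[k(t)]$, and let $f(i)=\varphi(a_i-t)$ for $i\notin A$ and $f(i)=0$ for $i\in A$. Then
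\begin{equation}\label{eq:rep}
\langle F^n(t),\varphi\rangle=\Big(1-\frac{k(t)}n\Big)\frac1n\sum_if(i)-\frac1nZ(f,\one_A).
\end{equation}
If $\varphi=\one_J$ for an interval $J$, then $f=\one_B$ for an interval of labels $B$ disjoint from $A$, and \eqref{eq:k} yields
\begin{equation}\label{eq:repJ}
\Big|F^n(t)(J)-F(t)(J)+\frac1nZ(A,B)\Big|\le\frac2n.
\end{equation}

\subsection{Sub-Gaussian increments}
Let $\|X\|_{\psi_2}=\inf\{s>0:\E e^{X^2/s^2}\le2\}$. For a vector $f$, let $|f|$ be its Euclidean norm.

\begin{lemma}\label{lem:subg}
Suppose $\|g\|_\infty\le1$. Then $\|Z(f,g)\|_{\psi_2}\le C|f|$. If also $\|f\|_\infty\le1$, then for every $H\subset[n]$,
\[
\big\|\E\big[Z(f,g)\mid m(i),\,i\in H\big]\big\|_{\psi_2}\le C\sqrt{1+|H|}.
\]
\end{lemma}
\begin{proof}
The mean of $Z(f,g)$ is $-n/(n-1)$ times the covariance of $f$ and $g$ on $[n]$, so $|\E Z(f,g)|\le2|f|/\sqrt n$. Relabel so that $|f(i)|$ is nonincreasing, and reveal $m(1),m(2),\dots$ in turn. If $m(i)$ is not yet known at step $i$, then all unpaired labels are at least $i$. Exchanging two labels $j,j'$ gives a bijection between the completions with $m(i)=j$ and those with $m(i)=j'$. It alters the partners of four unpaired labels, and so changes $Z(f,g)$ by at most $8|f(i)|$. The first claim follows from the Azuma--Hoeffding inequality. For the second, reveal only the partners of $H$. This gives a martingale with $|H|$ increments, each bounded by $8$.
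\end{proof}

For $v=(f,g)$ and $v'=(f',g')$ in $[-1,1]^{2n}$, bilinearity and symmetry now give
\begin{equation}\label{eq:incr}
\|Z(v)-Z(v')\|_{\psi_2}\le C|v-v'|.
\end{equation}
We use this together with a consequence of Talagrand's majorizing measure theorem~\cite{Talagrand}; see~\cite[Theorems 8.5.5 and 8.6.1]{Vershynin}. The Gaussian width of a bounded set $V\subset\R^N$ is $w(V)=\E\sup_{v\in V}\sum_i\gamma_iv_i$, where the $\gamma_i$ are independent standard normal variables.

\begin{theorem}[Talagrand]\label{thm:Tal}
Let $(X_v)_{v\in V}$ have continuous paths and satisfy $\|X_v-X_{v'}\|_{\psi_2}\le|v-v'|$. Then for all $x\ge0$,
\[
\prob\Big(\sup_{v,v'\in V}|X_v-X_{v'}|>C\big(w(V)+x\operatorname{diam}V\big)\Big)\le2e^{-x^2}.
\]
\end{theorem}

All widths below are estimated by Doob's inequality, in the form
\begin{equation}\label{eq:doob}
\E\max_{j\le\ell}|\gamma_1+\dots+\gamma_j|\le2\sqrt\ell.
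\end{equation}

\section{The lower bound for $L^n(t)$}\label{sec:lower}
In this section constants may depend on $\veps_0$. Let $X_k$ be the number of pairs joining $[k]$ to its complement, and put
\[
Y_k=X_k-\E X_k=X_k-\frac{k(n-k)}{n-1},\qquad y=n\veps+2,\qquad \lambda=\veps\sqrt n.
\]
Let $N$ be the number of $k\le n-1$ with $Y_k>y$. By \eqref{eq:mean}, and \eqref{eq:repJ} with $J=(0,\infty)$ and $t=a_k$, the event $N\ge1$ implies $2\|L^n-L\|_\infty>\veps$. We bound its probability by dividing $\E N$ by the expected size of a cluster of exceedances, in the spirit of~\cite{Aldous}.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
{\em 1.\/} We first show that
\begin{equation}\label{eq:cluster}
\E N\le C\veps^{-2}\,\prob(N\ge1).
\end{equation}
Let $\mathcal G_k$ be generated by the pairs contained in $[k]$. By symmetry, given $\mathcal G_k$, the label $k+1$ is matched into $[k]$ with probability $X_k/(n-k)$. In that case $X_{k+1}=X_k-1$, and otherwise $X_{k+1}=X_k+1$. Thus $Y_0=0$, $|Y_{k+1}-Y_k|\le2$, and
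\[
Y_{k+1}=\Big(1-\frac2{n-k}\Big)Y_k+\xi_{k+1},
\]
where $\xi_{k+1}$ is a martingale difference whose conditional range has length at most $2$.

Let $\tau$ be the first index with $Y_\tau>y$. Condition on $\mathcal G_\tau$, on the event $\tau\le n-1$, and note that $Y_\tau\le y+2$. If $\tau+j\le n-1$, the factors $1-2/(n-k)$ with $\tau\le k<\tau+j$ lie in $[0,1]$. Their product is at most $\prod(1-1/(n-k))\le1-j/n$. Hence
\[
Y_{\tau+j}\le y+2-\veps j+\Xi_j,
\]
where $\Xi_j$ is a sum of $\xi_{\tau+1},\dots,\xi_{\tau+j}$ with $\mathcal G_\tau$-measurable weights in $[0,1]$. Hoeffding's lemma gives $\E[e^{\veps\Xi_j}\mid\mathcal G_\tau]\le e^{\veps^2j/2}$, and so
\[
\prob(Y_{\tau+j}>y\mid\mathcal G_\tau)\le e^{2\veps-\veps^2j/2}.
\]
Summing over $j\ge0$ proves \eqref{eq:cluster}.

\medskip\noindent
{\em 2.\/} Counting matchings, we find for $x\equiv k\pmod 2$ and $0\le x\le\min(k,n-k)$ that
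\begin{equation}\label{eq:cross}
\prob(X_k=x)=\binom nk^{-1}\frac{2^x\,(n/2)!}{x!\,\big(\frac{k-x}2\big)!\,\big(\frac{n-k-x}2\big)!}.
\end{equation}
Write $u=k/n$ and $z=x/n-u(1-u)$. Fix $\veps_1\in(\veps_0,1/4)$ and $\delta\in(0,1/2)$ with $(1/2-\delta)^2>\veps_1$. On the rectangle $|u-1/2|\le\delta$, $0\le z\le\veps_1$, Stirling's formula gives
\[
\prob(X_k=x)\ge cn^{-1/2}e^{-n\Phi(u,z)}.
\]
Here $2\Phi(u,z)$ is the relative entropy of the probability vector
\[
\big(u^2-z,\ 2u(1-u)+2z,\ (1-u)^2-z\big)
\]
with respect to the same vector at $z=0$. The function $\Phi$ is smooth on the rectangle, and $\Phi=\partial_z\Phi=0$ at $z=0$. Hence $|\partial_u^2\Phi|\le Cz^2$. Also $\Phi(u,z)=\Phi(1-u,z)$ and $\Phi(1/2,z)=I(z)$. It follows that
\begin{equation}\label{eq:Phi}
\Phi(u,z)\le I(z)+Cz^2(u-1/2)^2.
\end{equation}

\medskip\noindent
{\em 3.\/} Suppose that $\lambda\ge\lambda_0$, a large constant. Consider the pairs $(k,x)$ of equal parity with
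\[
|u-1/2|\le\delta/\lambda,\qquad n\veps+3<nz\le n\veps+3+1/\veps.
\]
There are at least $c\sqrt n/\veps$ values of $k$, and for each at least $1/(4\veps)$ values of $x$. For these pairs, $X_k=x$ implies $Y_k>y$. Moreover $z\le\veps(1+2/\lambda^2)\le\veps_1$. Since $I'(z)\le Cz$ on $[0,\veps_1]$, \eqref{eq:Phi} gives $n\Phi(u,z)\le nI(\veps)+C$. Therefore
\[
\E N\ge c\,\veps^{-2}e^{-nI(\veps)},
\]
and \eqref{eq:cluster} gives the lower bound.

If $\lambda<\lambda_0$ and $n\ge n_0:=\lambda_0^2/\veps_0^2$, apply this bound with $\lambda_0/\sqrt n$ in place of $\veps$. By monotonicity in $\veps$, the probability in question is at least a positive constant.
\end{proof}

\section{Concentration at one point}\label{sec:point}
\subsection{Tilted matchings}
Partition $[n]$ into classes $1,2,3$ of sizes $n\nu_1,n\nu_2,n\nu_3$. Empty classes are omitted from sums and products over classes. Let $N_{ab}=N_{ba}$ be the number of pairs with one member in class $a$ and the other in class $b$. For a symmetric matrix $h$ with $|h_{ab}|\le1$, put
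\[
\bar h=\sum_{a,b}\nu_a\nu_bh_{ab},\qquad W=2\sum_{a\le b}h_{ab}N_{ab}-n\bar h.
\]
Define the free energy
\begin{equation}\label{eq:Lambda}
\Lambda(\theta)=\min_{\xi:\,\nu\cdot\xi=0}\ \frac12\log\sum_{a,b}\nu_a\nu_b\exp\big(2\theta(h_{ab}-\bar h)+\xi_a+\xi_b\big).
\end{equation}
This is a symmetric matrix scaling problem~\cite{Sinkhorn}. On the subspace $\nu\cdot\xi=0$ the function being minimized is coercive and has a positive definite Hessian. Its minimizer is therefore unique and smooth in $\theta$. By the first order condition, at the minimizer the symmetric probability matrix
\begin{equation}\label{eq:pi}
\pi_{ab}=\nu_a\nu_b\exp\big(2\theta(h_{ab}-\bar h)+\xi_a+\xi_b-2\Lambda(\theta)\big)
\end{equation}
has both marginals equal to $\nu$. Let $(X,Y)$ have law $\pi$. We have $\Lambda(0)=\Lambda'(0)=0$, and
\begin{equation}\label{eq:deriv}
\Lambda'(\theta)=\E_\pi h_{XY}-\bar h,\qquad \Lambda''(\theta)=2\min_{\chi\in\R^3}\E_\pi(h_{XY}+\chi_X+\chi_Y)^2.
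\end{equation}
For the last formula, note that the Hessian of the function in \eqref{eq:Lambda} in the direction $(1,2\chi)$ is $2\Var_\pi(h_{XY}+\chi_X+\chi_Y)$. The second derivative of the partial minimum is the minimum of this expression over $\chi$. Adding a constant to $\chi$ turns the variance into a second moment.

We also need the bound
\begin{equation}\label{eq:pilow}
\pi_{ab}\ge e^{-8|\theta|}\nu_a\nu_b.
\end{equation}
To see this, write $\pi_{ab}=\nu_a\nu_bx_ax_be^{2\theta h_{ab}}$ with $x_a>0$, and let $\bar x=\sum\nu_bx_b$. The marginal condition gives $e^{-2|\theta|}\le x_a\bar x\le e^{2|\theta|}$. Averaging over $a$ gives $\bar x^2\le e^{2|\theta|}$, so $x_ax_b\ge e^{-6|\theta|}$.

\begin{lemma}\label{lem:tilt}
Let $|\theta|\le\theta_0$. With a constant $C$ depending only on $\theta_0$,
\begin{equation}\label{eq:mgf}
\E e^{\theta W}\le Ce^{n\Lambda(\theta)}.
\end{equation}
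If $\nu_1,\nu_2\ge1/4$, then also, for every $j$,
\begin{equation}\label{eq:local}
\E\big[e^{\theta W};\,N_{12}=j\big]\le Cn^{-1/2}e^{n\Lambda(\theta)}.
\end{equation}
\end{lemma}
\begin{proof}
{\em 1.\/} Under $\Q_\theta$ let the $N_{ab}$, $a\le b$, be independent Poisson variables, with means $n\pi_{ab}$ for $a<b$ and $n\pi_{aa}/2$ for $a=b$. The means add up to $n/2$. Let $G$ be the event that $2N_{aa}+\sum_{b\ne a}N_{ab}=n\nu_a$ for all $a$. The number of matchings with a prescribed array in $G$ is
\[
\frac{\prod_a(n\nu_a)!}{\prod_{a\le b}N_{ab}!\,\prod_a2^{N_{aa}}}.
\]
So the array of the uniform matching has law $\Q_0(\,\cdot\mid G)$. By \eqref{eq:pi}, the density of $\Q_\theta$ with respect to $\Q_0$ equals $e^{\theta W-n\Lambda(\theta)}$ on $G$. Hence for every set $G'$ of arrays,
\begin{equation}\label{eq:ratio}
\E\big[e^{\theta W};\,G'\big]=e^{n\Lambda(\theta)}\,\frac{\Q_\theta(G\cap G')}{\Q_0(G)}.
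\end{equation}

\medskip\noindent
{\em 2.\/} Under $\Q_0$ there is a Poisson number of pairs, whose members have independent classes with law $\nu$. By Stirling's formula,
\[
\Q_0(G)=e^{-n/2}\frac{(n/2)^{n/2}}{(n/2)!}\cdot n!\prod_a\frac{\nu_a^{n\nu_a}}{(n\nu_a)!}\ge c\prod_a(n\nu_a)^{-1/2}.
\]

\medskip\noindent
{\em 3.\/} A Poisson variable with mean $s$ has no atom larger than $Cs^{-1/2}$. Choose $b$ with $\nu_b\ge1/3$. Once the counts not involving class $b$ are given, $G$ determines each $N_{ab}$. By \eqref{eq:pilow}, $N_{ab}$ has mean at least $cn\nu_a$. Thus $\Q_\theta(G)\le C\prod_a(n\nu_a)^{-1/2}$, which proves \eqref{eq:mgf}.

Now let $\nu_1,\nu_2\ge1/4$. Given $N_{23}$ and $N_{33}$, the event $G\cap\{N_{12}=j\}$ determines $N_{12},N_{11},N_{22}$, which have means at least $cn$. If class $3$ is nonempty, it also determines $N_{13}$, which has mean at least $cn\nu_3$. This gives the additional factor $n^{-1/2}$ in \eqref{eq:local}.
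\end{proof}

\subsection{Indicator functions}
Let $A,B\subset[n]$ be disjoint. Take $A$, $B$ and the remaining labels as classes $1$, $2$ and $3$. Let $h_{12}=h_{21}=1/2$, with all other entries zero, so that $W=Z(A,B)$. Put
\[
\Lambda_*(\theta)=\tfrac12\log\cosh\frac\theta2,\qquad q=q(A,B)=\nu_3+\big(\nu_1-\tfrac12\big)^2.
\]
The Legendre transform of $\Lambda_*$ is $I$. It will be essential in Section~\ref{sec:upper} that $q$ is linear in $\nu_3$.

\begin{lemma}\label{lem:ind}
We have $\Lambda''\le1/8$ on $\R$. For $0<\theta\le\theta_0$ and all real $y$,
\begin{equation}\label{eq:point}
\prob\big(|Z(A,B)|\ge y\big)\le\frac{C}{\theta\sqrt n}\exp\big(n\Lambda_*(\theta)-\theta y-cn\theta^2q\big),
\end{equation}
where $c$ and $C$ depend only on $\theta_0$.
\end{lemma}
\begin{proof}
{\em 1.\/} We show that for $|\theta|\le\theta_0$ and a small $c>0$,
\begin{equation}\label{eq:riccati}
\Lambda''+2(\Lambda')^2\le\frac{1-cq}8.
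\end{equation}
If $A$ or $B$ is empty, then $\Lambda=0$ and there is nothing to prove. Otherwise put $U=\one_{X=1}$, $V=\one_{Y=2}$, $p=\nu_1$ and $v_u=\E_\pi[V\mid U=u]$. By \eqref{eq:deriv}, $\Lambda'=\Cov_\pi(U,V)=p(1-p)(v_1-v_0)$. Consider
\[
g(X,Y)=(U-p)(V-v_U).
\]
Conditioning on $U$, we obtain
\begin{align*}
\E_\pi g^2&=p(1-p)\Big[\tfrac14-(1-p)\big(v_1-\tfrac12\big)^2-p\big(v_0-\tfrac12\big)^2\Big]\\
&\le p(1-p)\Big[\tfrac14-p(1-p)(v_1-v_0)^2\Big]=\frac{p(1-p)}4-(\Lambda')^2.
\end{align*}
Split $g=g^++g^-$ into its symmetric and antisymmetric parts. These are orthogonal in $L^2(\pi)$, since $\pi$ is symmetric. Now $g$ is the sum of $UV$, a function of $X$ and a function of $Y$. Hence $g^+$ has the form $h_{XY}+\chi_X+\chi_Y$, while
\[
g^-(1,2)+g^-(2,3)+g^-(3,1)=\tfrac12.
\]
One of these three terms is at least $1/6$. By \eqref{eq:pilow}, $\E_\pi(g^-)^2\ge c\nu_1\nu_2\nu_3$; this is trivial if $\nu_3=0$. Since $\Lambda''\le2\E_\pi(g^+)^2$, we conclude that
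\[
\Lambda''+2(\Lambda')^2\le\tfrac18-\tfrac12\big(\nu_1-\tfrac12\big)^2-c\nu_1\nu_2\nu_3.
\]
The same holds with $\nu_1$ and $\nu_2$ exchanged. If $\nu_1,\nu_2\ge1/4$, this gives \eqref{eq:riccati}. If not, the left side is at most $1/8-1/32$, and \eqref{eq:riccati} follows because $q\le5/4$. As $\theta_0$ is arbitrary, $\Lambda''\le1/8$ everywhere.

\medskip\noindent
{\em 2.\/} Put $s=\sqrt{1-cq}$. Inequality \eqref{eq:riccati} says that $(e^{2\Lambda})''\le(s/2)^2e^{2\Lambda}$. Variation of constants and convexity give
\[
\Lambda(\pm\theta)\le\Lambda_*(s\theta)\le s\Lambda_*(\theta)\le\Lambda_*(\theta)-c\theta^2q,\qquad0\le\theta\le\theta_0.
\]

\medskip\noindent
{\em 3.\/} If $\nu_1,\nu_2\ge1/4$, then \eqref{eq:local} gives $\prob(\pm W=w)\le Cn^{-1/2}e^{n\Lambda(\pm\theta)-\theta w}$. Summing over $w\ge y$ in a translate of the integers proves \eqref{eq:point}. Otherwise $q\ge1/64$. We then use \eqref{eq:mgf} and Markov's inequality, and recover the prefactor from $e^{-cn\theta^2q/2}\le C/(\theta\sqrt n)$.
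\end{proof}

\subsection{Bounded test functions}
\begin{lemma}\label{lem:bdd}
Let $A\subset[n]$, and let $f:[n]\to[-1,1]$ vanish on $A$. For all $\veps>0$,
\[
\prob\big(|Z(A^c,A)|>n\veps\big)\le Ce^{-4n\veps^2},\qquad\prob\big(|Z(f,\one_A)|>n\veps\big)\le Ce^{-27n\veps^2/8}.
\]
\end{lemma}
\begin{proof}
{\em 1.\/} We may assume $\veps\le1$. The first bound follows from $\Lambda''\le1/8$ and \eqref{eq:mgf} with $\theta=\pm8\veps$. For the second, taking $\theta=\pm27\veps/4$, it suffices to show that
\[
\E e^{\theta Z(f,\one_A)}\le Ce^{2n\theta^2/27},\qquad|\theta|\le7.
\]
The left side is convex in $f$, so we may assume $f=\pm1$ off $A$. Take $\{f=1\}$, $\{f=-1\}$ and $A$ as classes $1$, $2$ and $3$, and write $f_a$ for the value of $f$ on class $a$. Let $h_{13}=h_{31}=1/2$ and $h_{23}=h_{32}=-1/2$, with all other entries zero. Then $W=Z(f,\one_A)$. By \eqref{eq:mgf}, it remains to prove that
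\begin{equation}\label{eq:427}
\Lambda''(\theta)\le\frac4{27}\qquad\text{for all }\theta.
\end{equation}
If a class is empty, this follows from Lemma~\ref{lem:ind}. Assume that none is.

\medskip\noindent
{\em 2.\/} Put
\[
\gamma=\pi_{13}+\pi_{23},\qquad\eta=\pi_{11}+2\pi_{12}+\pi_{22},\qquad\zeta=\pi_{33},
\]
so that $2\gamma+\eta+\zeta=1$. Further, let
\begin{gather*}
y_1=\E_\pi[f_X\mid X\ne3,\,Y=3],\qquad y_2=\E_\pi[f_X\mid X\ne3,\,Y\ne3],\\
s_1=\gamma(1-y_1^2),\qquad s_2=\eta(1-y_2^2),\qquad T=\frac1\gamma+\frac1{2\eta}+\frac1{2\zeta}.
\end{gather*}
By \eqref{eq:pi}, $X$ and $Y$ are independent given that neither equals $3$, and $\pi_{13}\pi_{23}=\pi_{12}\pi_{33}$. Since $4\pi_{13}\pi_{23}=\gamma s_1$ and $4\pi_{12}=s_2$, this identity reads
\begin{equation}\label{eq:constraint}
\gamma s_1=\zeta s_2.
\end{equation}
The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:T}
T\ge\frac9{2(1-\eta)}+\frac1{2\eta}\ge8.
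\end{equation}

\medskip\noindent
{\em 3.\/} Fix $r\in\R$. In \eqref{eq:deriv} choose $2\chi_a=\alpha-rf_a$ for $a=1,2$, and $2\chi_3=\beta$. Then
\[
2(h_{XY}+\chi_X+\chi_Y)=\begin{cases}(1-r)f_X+\alpha+\beta,&X\ne3,\ Y=3,\\-r(f_X+f_Y)+2\alpha,&X\ne3,\ Y\ne3,\\2\beta,&X=Y=3,\end{cases}
\]
and the remaining case is symmetric to the first. Let $\mu_1,\mu_2,\mu_3$ be the conditional means in these three cases. Separating means and variances, we get
\[
\Lambda''\le(1-r)^2s_1+r^2s_2+\gamma\mu_1^2+\frac\eta2\mu_2^2+\frac\zeta2\mu_3^2.
\]
As $\alpha$ and $\beta$ vary, the only restriction on the means is $\mu_1-(\mu_2+\mu_3)/2=(1-r)y_1+ry_2$. Minimizing under this restriction gives
\begin{equation}\label{eq:r}
\Lambda''\le(1-r)^2s_1+r^2s_2+\frac{\big((1-r)y_1+ry_2\big)^2}{T}.
\end{equation}

\medskip\noindent
{\em 4.\/} If $\eta\le1/7$, take $r=1$. Then $\Lambda''\le(1-y_2^2)/7+y_2^2/8\le1/7<4/27$.

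If $\eta>1/7$, take $r=1/3$, so that $9\Lambda''\le4s_1+s_2+(2y_1+y_2)^2/T$. By \eqref{eq:constraint}, $s_1^2=\zeta(1-y_1^2)s_2$, and therefore $s_1\le\zeta(1-y_1^2)+s_2/4$. Writing $P=(1-\eta)y_1^2+\eta y_2^2$, we obtain
\[
4s_1+s_2\le\tfrac83s_1+\tfrac43\zeta(1-y_1^2)+\tfrac43s_2=\tfrac43(1-P).
\]
On the other hand,
\[
(2y_1+y_2)^2\le\Big(\frac4{1-\eta}+\frac1\eta\Big)P\le\Big(\frac6{1-\eta}+\frac2{3\eta}\Big)P\le\tfrac43TP.
\]
Here we used in turn the Cauchy--Schwarz inequality, $\eta>1/7$, and \eqref{eq:T}. Hence $9\Lambda''\le4/3$, which is \eqref{eq:427}.
\end{proof}

\section{Uniform concentration on intervals}\label{sec:upper}
We divide the possible endpoints into cells of side about $\veps^{-2}$. This is the scale used in Pickands' method for Gaussian extremes~\cite{Piterbarg}. In each cell we first reveal the few pairs that distinguish one choice of endpoints from another, and then apply Lemma~\ref{lem:ind} to the rest of the matching. Constants may depend on $\veps_0$.

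\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
{\em 1.\/} Since $I(\veps)\le C\veps^2$, we may assume that $\lambda=\veps\sqrt n\ge5$. Put
\[
\theta=\log\frac{1+4\veps}{1-4\veps},\qquad\ell=\lceil\veps^{-2}\rceil.
\]
Then $8\veps\le\theta\le C\veps$, $\theta\veps-\Lambda_*(\theta)=I(\veps)$, $\theta^2\ell\le C$ and $\ell\le n/12$. By \eqref{eq:repJ}, the event $D_n>\veps$ implies $|Z(A,B)|>n\veps-2$ for some intervals of labels
\[
A=(0,k],\qquad B=(i,j],\qquad0\le k\le i\le j\le n.
\]
Group these pairs into cells according to the value of
\[
(r_1,r_2,r_3)=\big(\lfloor k/\ell\rfloor,\lfloor i/\ell\rfloor,\lfloor j/\ell\rfloor\big).
\]

\medskip\noindent
{\em 2.\/} Fix a cell and one of its members $(A_0,B_0)$. Let $H$ be the set of labels $l$ with $\lfloor l/\ell\rfloor\in\{r_1,r_2,r_3\}$. Then $|H|\le3\ell$, and all members of the cell agree outside $H$. Let $\mathcal F$ be generated by the $m(l)$ with $l\in H$. Given $\mathcal F$, the matching is uniform on the complement of $H\cup m(H)$. This set has $n'\ge n-6\ell\ge n/2$ elements. Let $A',B'$ be its intersections with $A_0,B_0$, and put
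\[
Z'=e(A',B')-\frac{|A'||B'|}{n'},\qquad\bar Z(A,B)=\E[Z(A,B)\mid\mathcal F].
\]
For each member of the cell, $e(A,B)-e(A',B')$ is $\mathcal F$-measurable. Thus
\[
Z(A,B)=\bar Z(A,B)+Z'-\E[Z'\mid\mathcal F].
\]
Let $R$ be the maximum of $|\bar Z(A,B)|$ over the cell. By \eqref{eq:mean},
\begin{equation}\label{eq:split}
\max_{\text{cell}}|Z(A,B)|\le|Z'|+R+1.
\end{equation}

\medskip\noindent
{\em 3.\/} Conditional expectation does not increase the $\psi_2$ norm, so $\bar Z$ satisfies \eqref{eq:incr}. The vectors $(\one_A,\one_B)$ in the cell form a set of diameter at most $C\sqrt\ell$. By \eqref{eq:doob}, its Gaussian width is also at most $C\sqrt\ell$. By Theorem~\ref{thm:Tal}, the oscillation of $\bar Z$ over the cell has $\psi_2$ norm at most $C\sqrt\ell$. The second part of Lemma~\ref{lem:subg} gives the same bound for $\bar Z(A_0,B_0)$. Hence $\|R\|_{\psi_2}\le C\sqrt\ell$, and
\begin{equation}\label{eq:R}
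\E e^{\theta R}\le C.
\end{equation}

\medskip\noindent
{\em 4.\/} Conditionally on $\mathcal F$, apply \eqref{eq:point} to $Z'$ with $y=n\veps-3-R$. The value of $q$ for the reduced matching differs from $q(A_0,B_0)$ by at most $C\ell/n$. This changes the exponent by at most $C\theta^2\ell\le C$. Also $n'\Lambda_*(\theta)\le n\Lambda_*(\theta)$. Taking expectations and using \eqref{eq:split} and \eqref{eq:R}, we find
\begin{equation}\label{eq:cell}
\prob\Big(\max_{\text{cell}}|Z(A,B)|>n\veps-2\Big)\le\frac C\lambda\,e^{-nI(\veps)}\,e^{-c\lambda^2q(A_0,B_0)}.
\end{equation}

\medskip\noindent
{\em 5.\/} It remains to sum over the cells. If $k,i,j$ are the endpoints of $(A_0,B_0)$, then
\begin{align*}
\lambda^2q(A_0,B_0)&=\veps^2(i-k)+\veps^2(n-j)+\frac{\veps^2}n\Big(k-\frac n2\Big)^2\\
&\ge(r_2-r_1-1)+\big(\lfloor n/\ell\rfloor-r_3-1\big)+\frac1{\lambda^2}\Big(\Big|r_1-\frac n{2\ell}\Big|-1\Big)_+^2.
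\end{align*}
The sums over $r_2\ge r_1$ and $r_3\le\lfloor n/\ell\rfloor$ are bounded geometric series. The sum over $r_1$ is at most $C\lambda$, and this cancels the factor $1/\lambda$ in \eqref{eq:cell}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:DKW}]
Since $I(1/4)=\frac12\log2>1/4$, we may fix $\veps_0<1/4$ with $I(\veps_0)\ge1/4$. For $\veps\le\veps_0$, use $I(\veps)\ge4\veps^2$. For $\veps_0<\veps\le1/4+2/n$, we have $\prob(D_n>\veps)\le Ke^{-n/4}$ and $4n\veps^2\le n/4+12$. For larger $\veps$ the probability is zero by \eqref{eq:repJ}. Optimality follows from the lower bound in \eqref{eq:main}, because $I(\veps)/\veps^2\to4$ as $\veps\to0$.
\end{proof}

\section{The central limit theorem}\label{sec:CLT}
\begin{proof}[Proof of Theorem~\ref{thm:CLT}]
{\em 1.\/} Let $U_1,\dots,U_n$ be independent and uniform on $[0,1]$, with order statistics $U_{(k)}$ and $U_{(0)}=0$. Pairing the rank of $U_{2j-1}$ with the rank of $U_{2j}$ produces a uniform matching, which we take as $m$. Put
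\begin{align*}
\alpha_n(u,v)&=n^{-1/2}\sum_{j\le n/2}\big(\one_{U_{2j-1}\le u}\one_{U_{2j}\le v}-uv\big),\\
\beta_n(u,v)&=n^{-1/2}\sum_{j\le n/2}\big(\one_{U_{2j-1}\le u}-u\big)\big(\one_{U_{2j}\le v}-v\big),
\end{align*}
and $\B_n(u,v)=\beta_n(u,v)+\beta_n(v,u)$. By the bivariate Donsker theorem~\cite{VW}, $\alpha_n$ converges in law in the supremum norm to a continuous Gaussian field. So does $\B_n$, because
\[
\beta_n(u,v)=\alpha_n(u,v)-v\alpha_n(u,1)-u\alpha_n(1,v).
\]
The covariance of $\beta_n$ is $\frac12\Gamma(u,u')\Gamma(v,v')$. Hence that of $\B_n$ is \eqref{eq:cov}, and the limit is $\B$.

\medskip\noindent
{\em 2.\/} Expanding the products gives, for $0\le k,l\le n$,
\[
n^{-1/2}Z([k],[l])=\B_n(U_{(k)},U_{(l)})-\sqrt n\,\Big(U_{(k)}-\frac kn\Big)\Big(U_{(l)}-\frac ln\Big).
\]
The variables $\sqrt n\max_k|U_{(k)}-k/n|$ are tight, and $\B_n$ is asymptotically equicontinuous. Together with \eqref{eq:k}, this shows that
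\[
\sup_{s,t}\big|n^{-1/2}Z([k(s)],[k(t)])-\B_n(F_0(s),F_0(t))\big|\to0
\]
in probability. By \eqref{eq:repJ}, $n(F^n(x,t)-F(x,t))$ differs by at most $2$ from
\[
Z([k(t)],[k(t)])-Z([k(t)],[k(t+x)]).
\]
This proves the first assertion. The second is the case $x=\infty$, since $\B(u,1)=0$.
\end{proof}

Let $\varphi$ be Lipschitz with compact support. Integrating the field against $-\varphi'(x)\,dx$ shows that $\sqrt n\,\langle F^n(t)-F(t),\varphi\rangle$ has a centered normal limit. Its variance is
\begin{equation}\label{eq:var}
\rho(t)(1-\rho(t))\Var_{F_0}(g)+\Cov_{F_0}(g,\one_{(0,t]})^2,\qquad g(x)=\varphi(x-t)\one_{x>t}.
\end{equation}

\section{Uniform concentration in the bounded Lipschitz metric}\label{sec:BL}
\subsection{Estimates for the class of test functions}
Let $V\subset\R^{2n}$ be the set of all pairs $(f,\one_A)$ with $A=[k]$ and $f(i)=\psi(a_i)\one_{i>k}$, where $0\le k\le n$ and $\|\psi\|_\BL\le1$.

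\begin{lemma}\label{lem:V}
We have $\Delta_n\le n^{-1}\sup_{v\in V}|Z(v)|+C\delta_n$ and $w(V)\le Cn\delta_n$.
\end{lemma}
\begin{proof}
Let $n_j$ be the number of $a_i$ in $(j,j+1]$. Call this interval heavy if $np_j\ge1$, and light otherwise. There are at most $n\delta_n$ heavy intervals, and each has $n_j\le2np_j$ by \eqref{eq:k}. The union of the light intervals has at most $n\delta_n+1$ components. Applying \eqref{eq:k} to each component, we obtain
\begin{equation}\label{eq:light}
\sum_{\text{light}}n_j\le n\sum_{\text{light}}p_j+n\delta_n+1\le3n\delta_n,\qquad\text{so}\qquad\sum_j\sqrt{n_j}\le5n\delta_n.
\end{equation}

Given $t$ and $\varphi$ with $\|\varphi\|_\BL\le1$, put $\psi(x)=\varphi((x-t)_+)$. Then the pair $(f,\one_A)$ in \eqref{eq:rep} belongs to $V$. Compare $n^{-1}\sum_if(i)$ with $\int_t^\infty\psi\,dF_0$. By integration by parts and \eqref{eq:k}, each heavy interval contributes at most $2/n$ to the difference. By \eqref{eq:light}, the light intervals together contribute at most $4\delta_n$. This proves the first claim.

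On the labels in one unit interval, $f$ is bounded by $1$ and has total variation at most $2$. Summation by parts and \eqref{eq:doob} give $w(V)\le6\sum_j\sqrt{n_j}+2\sqrt n\le Cn\delta_n$.
\end{proof}

Put $\sigma=\sqrt{4/27}$, so that $1/(2\sigma^2)=27/8$. For a fixed density, the Lipschitz constraint gives a strict gain over Lemma~\ref{lem:bdd}.

\begin{lemma}\label{lem:gain}
There is $\sigma_0<\sigma$, depending only on $f_0$, such that for all $n$, $v\in V$ and $x>0$,
\[
\prob\big(|Z(v)|>\sigma_0x\sqrt n\big)\le Ce^{-x^2/2}.
\]
\end{lemma}
\begin{proof}
Let $\beta\in(0,1)$, and choose $R\ge1$ with $\rho(R)\le\beta^2$. If $\|\psi\|_\infty\le1-\beta/R$, Lemma~\ref{lem:bdd} gives the estimate with $(1-\beta/R)\sigma$ in place of $\sigma_0$.

Otherwise $\mathrm{Lip}(\psi)\le\beta/R$, so $|\psi-\psi(0)|\le\beta$ on $[0,R]$. By \eqref{eq:k}, at most $2n\beta^2$ particles start beyond $R$. Hence $\tilde f=f-\psi(0)\one_{A^c}$ satisfies $|\tilde f|\le3\beta\sqrt n$. Write
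\[
Z(f,\one_A)=\psi(0)Z(A^c,A)+Z(\tilde f,\one_A).
\]
Apply Lemma~\ref{lem:bdd} to the first term and Lemma~\ref{lem:subg} to the second. We get the estimate with $8^{-1/2}+C\beta$ in place of $\sigma_0$. Since $1/8<4/27$, this is less than $\sigma$ for a small enough $\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:BL}}
{\em 1.\/} Let $\eta>0$, and choose $R$ with $\rho(R)\le\eta^2$. By the Arzel\`a--Ascoli theorem, the parameters $(k,\psi)$ can be divided into finitely many groups, within each of which $k/n$ varies by at most $\eta^2$ and any two functions $\psi$ differ by at most $\eta$ on $[0,R]$. The number of groups is bounded independently of $n$. By \eqref{eq:k}, each group defines a subset of $V$ of diameter at most $4\eta\sqrt n$.

In each subset, apply Lemma~\ref{lem:gain} at one point, and bound the oscillation by \eqref{eq:incr} and Theorem~\ref{thm:Tal}. With Lemma~\ref{lem:V}, this gives
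\[
\prob\Big(\Delta_n>C\delta_n+(\sigma_0+C\eta)\frac x{\sqrt n}\Big)\le Ke^{-x^2/2},
\]
where $K$ depends only on $\eta$ and $f_0$. Choose $\eta$ so that $\sigma_1=\sigma_0+C\eta<\sigma$. We obtain \eqref{eq:BL1} with $\kappa=1/(2\sigma_1^2)>27/8$.

\medskip\noindent
{\em 2.\/} Let $s=\sigma_1/\sigma<1$. If $C\delta_n\le(1-s)\veps$, then \eqref{eq:BL1} with $s\veps$ in place of $\veps$ gives
\[
\prob(\Delta_n>\veps)\le Ke^{-27n\veps^2/8}.
\]
For fixed $\veps$ the condition fails for only finitely many $n$, and \eqref{eq:BL2} follows. If $\sum_j\sqrt{p_j}<\infty$, then $\sqrt n\,\delta_n$ is bounded, and the condition fails only when $n\veps^2$ is below a fixed constant. Increasing $K$ covers that case. This proves (a) and the first half of (b).

\medskip\noindent
{\em 3.\/} Suppose that $\prob(\Delta_n>\veps)\le Ke^{-\kappa n\veps^2}$ for all $n$ and $\veps$. Then $\sqrt n\,\E\Delta_n$ is bounded. Choose $t$ with $\rho(t)=1/2$. For integers $j\ge t+1$, let $g_j$ equal $1$ on $[j,j+1]$, vanish outside $(j-1,j+2)$, and be linear in between. Any finite sum $\frac12\sum\pm g_j$ over one residue class modulo $3$ has $\BL$ norm at most $1$. Therefore
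\[
\Delta_n\ge\frac16\sum_{j\ge t+1}\big|\langle F^n(t)-F(t),g_j(t+\cdot)\rangle\big|.
\]
Since $g_j$ vanishes on a set of $F_0$-measure at least $1/2$, we have $\Var_{F_0}(g_j)\ge\frac12\int g_j^2\,dF_0\ge p_j/2$. So the limiting variance \eqref{eq:var} for the $j$th term is at least $p_j/8$. By Fatou's lemma,
\[
\liminf_{n\to\infty}\sqrt n\,\E\Delta_n\ge c\sum_{j\ge t+1}\sqrt{p_j}.
\]
The series must converge, which completes (b).

\medskip\noindent
{\em 4.\/} For (c), let $R>0$, and let $f_0=1/3$ on $(0,2)\cup(R+2,R+3)$ and $f_0=0$ elsewhere. Take $n$ divisible by $6$. Let classes $1$, $2$ and $3$ consist of the particles starting in $(1,2)$, $(R+2,R+3)$ and $(0,1)$, respectively. Each has $n/3$ members.

Put $b=R/(R+2)$. Let $\varphi$ equal $b$ on $[0,1]$ and $-b$ on $[R+1,\infty)$, and be linear in between. Then $\|\varphi\|_\BL=1$, and
\[
\langle F^n(1)-F(1),\varphi\rangle=\frac bn\,(N_{23}-N_{13}).
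\]
Fix a rational $z\in(0,1)$. For infinitely many $n$ the numbers
\[
N_{23}=2N_{11}=\frac{n(1+z)}9,\qquad N_{13}=2N_{22}=\frac{n(1-z)}9,\qquad N_{12}=2N_{33}=\frac n9
\]
form an integer array in the event $G$ from the proof of Lemma~\ref{lem:tilt}. For this array, $d(F^n(1),F(1))\ge2bz/9$. Its probability is at least its $\Q_0$-probability, which by Stirling's formula is $\exp(-n\Psi(z)-O(\log n))$, where
\[
\Psi(z)=\tfrac16\big[(1+z)\log(1+z)+(1-z)\log(1-z)\big]=\frac{z^2}6+O(z^4).
\]
As $z\to0$ and $R\to\infty$, the ratio $\Psi(z)/(2bz/9)^2$ tends to $27/8$. Given $\kappa>27/8$, we may therefore choose $z$, $R$ and $\veps<2bz/9$ with $\Psi(z)<\kappa\veps^2$. This proves (c). \qed

\end{document}
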